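# GENERATION OF CONJUGATE DIRECTIONS FROM SAMPLED CURVATURES: AN EXACT THRESHOLD FOR CHI-SQUARE ERRORS

Claude

*Autonomous unpublished manuscript*

## Abstract

Nazareth's Algorithm C improves a set of $n$ search directions by rescaling two of them to equal curvature and replacing them with their sum and difference. We ask how accurately the curvatures must be known. The objective is a strictly convex quadratic, and each curvature estimate carries an independent factor $\chi^2_m/m$. This is the error made in Gaussian least squares by using a fresh batch of $m$ observations.

The threshold is $m=n-1$, for every cyclic pattern and every preassigned sequence of rotation signs. Above it, the matrix of cosines between the directions has an explicit limiting distribution. At or below it, the determinant of this matrix tends to zero in probability. Strictly below it, all the directions almost surely approach one fixed hyperplane at an exponential rate.

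Suppose also that line searches are exact, the signs are periodic, and no two initial directions are conjugate. Then the iterates converge almost surely to the minimizer when $m\ge n-1$. When $m<n-1$ they almost surely fail to do so, from almost every starting point.

For other independent, identically distributed multiplicative errors and random signs, we find the exact threshold for a mean measure of conditioning.

## Chapter 1

### 1.1 Introduction

Consider the quadratic
$$\psi(x)=a+b^Tx+\tfrac12x^TAx,\qquad x\in\mathbb R^n,\quad n\ge2,$$
with $A$ symmetric and positive definite, and let $x^*$ be its minimizer. Powell [1] showed that if directions of unit length in the $A$-norm are combined by an orthogonal matrix and renormalized, the absolute value of their determinant cannot decrease. Nazareth [2, Part II], [3] built Algorithm C on this fact. He proved convergence to mutual conjugacy for a class of cyclic patterns, and gave examples of cycling for others.

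An attraction of the method is that its directions appear safe from linear dependence. That safety rests on the normalization, which uses estimated curvatures. What happens when the estimates have errors of a fixed relative size?

A natural model comes from least squares. Let $\psi(x)=\frac12\mathbb E(z^Tx-y)^2$ with $z\sim N(0,A)$. A second difference along $d$, computed from $m$ fresh observations, gives
$$\frac1m\sum_{i=1}^m(z_i^Td)^2=(d^TAd)\,\chi^2_m/m.$$
This estimate is unbiased, and its relative standard deviation is $\sqrt{2/m}$ whatever the dimension. One might therefore expect a moderate batch to suffice. We show that the batch must be about as large as the dimension. With 1000 variables, errors of 4.5 percent make the directions collapse, and the algorithm then stops short of the minimizer even with exact line searches.

Recent work on related processes concerns exact or nearly exact data. Steinerberger [4] studied random pairwise orthogonalization. Detherage and Shah [5] proved linear convergence for a general class of such processes with uniformly random pairs, and obtained stability bounds for rounding errors. Glasmachers and Krause [6] proved convergence, on noise-free quadratics, of an evolution strategy that also equalizes two curvatures at a time. To our knowledge, neither an error threshold nor the behaviour beyond it has been determined for these methods.

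### 1.2 Overview

Chapter 2 shows that the algorithm with chi-square errors preserves a Wishart measure, which is finite exactly when $m>n-1$. Its projection to correlation matrices is then the distribution of Lewandowski, Kurowicka and Joe [7]. Redrawing auxiliary lengths is the device known in statistics as parameter expansion [8], and Hobert and Casella [9] studied Gibbs samplers with infinite invariant measures.

Chapter 3 finds the limiting behaviour in distribution. It adapts the weak convergence argument for products of projections [10] and the energy criterion for recurrence [11].

Chapter 4 proves our main result, the exponential collapse into a fixed hyperplane. An infinite invariant measure does not by itself imply this, as the case $m=n-1$ shows. We use methods from the theory of random matrix products [12, 13, 14, 15], but prove the statements that we need.

Chapter 5 draws the consequences for minimization. Chapter 6 treats other error laws and lists what remains open.

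## Chapter 2. The Algorithm and Its Basic Relations

### 2.1 Algorithm C with Errors

A cyclic pattern is an ordering of the $N=n(n-1)/2$ pairs $p<q$, repeated indefinitely. Let $U_{pq}$ be the identity matrix except for the block $\frac1{\sqrt2}\begin{pmatrix}1&1\\-1&1\end{pmatrix}$ in rows and columns $p,q$. The initial directions $d_1,\dots,d_n$ are linearly independent. Iteration $k$ is as follows.

**Algorithm C:**

i) Take the next pair $(p,q)$ of the pattern, called the current pair.

ii) Search along $d_p$ and then along $d_q$. For $i=p,q$, obtain an estimate $Y_i\,d_i^TAd_i$ of the curvature, and divide $d_i$ by its square root.

iii) Postmultiply the matrix of directions by $\Omega_k$, which is $U_{pq}$ or $U_{pq}^T$ according to a sign $\epsilon_k=\pm1$.

The factors $Y_i$ are positive, independent and identically distributed, and are drawn afresh at each iteration. **In Chapters 2–5 they have the law $\chi^2_m/m$**, for a real number $m>0$, and the signs are an arbitrary sequence fixed in advance. Results valid for every such sequence also hold, by conditioning, for random signs independent of the errors.

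### 2.2 Basic Relations

Let $D_k$ contain the directions at the start of iteration $k$, rescaled to true unit length in the $A$-norm. Put
$$X_k=A^{1/2}D_k,\qquad C_k=X_k^TX_k.$$
Mutual conjugacy means $C_k=I$. Write $\mathcal C$ for the set of positive definite matrices with unit diagonal, and $\bar{\mathcal C}$ for its closure. For a matrix $B$ with positive diagonal, let $\operatorname{cor}B=(\operatorname{diag}B)^{-1/2}B(\operatorname{diag}B)^{-1/2}$.

After step ii) the two squared lengths are $1/Y_p$ and $1/Y_q$. Only their ratio matters, so we may replace them by $mY_q$ and $mY_p$. The lengths of the other directions are irrelevant. Thus an iteration takes $X$ to $XG$ and $C$ to $C'=G^TCG$, where
$$G=L\Omega\Lambda^{-1},\qquad \Lambda^2=\operatorname{diag}(\Omega^TLCL\Omega).\tag{2.2a}$$
Here $L$ is a positive diagonal matrix whose squared diagonal entries are independent $\chi^2_m$ variables.

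Put $e^\xi=L_{pp}/L_{qq}$ and $\gamma=C_{pq}$. Then $G$ is the identity except for the $(p,q)$ block
$$\operatorname{diag}(e^{\xi/2},e^{-\xi/2})\;\Omega\;\operatorname{diag}(\cosh\xi\mp\gamma,\ \cosh\xi\pm\gamma)^{-1/2}.\tag{2.2b}$$
The density of $\xi$ is proportional to $(\cosh\xi)^{-m}$. Since $\xi\ne0$ almost surely, these formulas define the iteration on all of $\bar{\mathcal C}$. It preserves rank and is continuous in $C$. Moreover, uniformly in $C$,
$$\log\|G^{\pm1}\|\le\kappa(\xi):=|\xi|+|\log(\cosh\xi-1)|+\log(\cosh\xi+1),\qquad \mathbb E\,\kappa(\xi)^2<\infty.\tag{2.2c}$$

Define a measure on $\mathcal C$ by
$$\mu(dC)=(\det C)^{(m-n-1)/2}\,dC.$$
Let $\omega$ be the image of $\mu\otimes\operatorname{law}(L)$ under $B=LCL$. Since $dB=(\det L)^{n-1}\,dC\prod_i d(L_{ii}^2)$,
$$\omega(dB)\propto(\det B)^{(m-n-1)/2}e^{-\operatorname{tr}B/2}\,dB.\tag{2.2d}$$
In the Cholesky coordinates $B=R^TR$, this is proportional to
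$$\prod_{i<j}e^{-r_{ij}^2/2}dr_{ij}\ \prod_i r_{ii}^{\,m-i}e^{-r_{ii}^2/2}dr_{ii}.\tag{2.2e}$$
Hence $\mu$ is finite if and only if $m>n-1$.

Identify $f\in L^2(\mu)$ with $f\circ\operatorname{cor}\in L^2(\omega)$. Averaging over $L$ is the orthogonal projection $\Pi$ onto these functions. By (2.2d), the operator $V_kf(B)=f(\Omega_k^TB\Omega_k)$ is unitary. The transition operator of iteration $k$ is therefore
$$T_k=\Pi V_k,\tag{2.2f}$$
and densities with respect to $\mu$ evolve by $\Pi V_k^{-1}$. In particular, every iteration preserves $\mu$.

### 2.3 Two Properties of a Cycle

Number any run of consecutive rotations $\Omega_1,\Omega_2,\dots$, and put $Q_0=I$ and $Q_i=\Omega_1\cdots\Omega_i$. Let $\mathcal A$ be the group of positive diagonal matrices, and let $\mathcal A_i=Q_i\mathcal AQ_i^T$. The first lemma explains why the pattern and the signs will not matter.

**Lemma 2.1.** *The groups $\mathcal A_0,\dots,\mathcal A_N$ generate the group $GL_n^+$ of matrices with positive determinant.*

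*Proof.* Call the generated group $\Gamma$. In the plane of the first pair, $\mathcal A_0$ and $\mathcal A_1$ contain the one-parameter groups generated by $\begin{pmatrix}1&0\\0&-1\end{pmatrix}$ and $\begin{pmatrix}0&1\\1&0\end{pmatrix}$. These generate $SL_2(\mathbb R)$, so $\Omega_1\in\Gamma$.

It follows that $\Gamma$ contains $\Omega_1^T\mathcal A_2\Omega_1=\Omega_2\mathcal A\Omega_2^T$, and the argument repeats. Thus $\Gamma$ contains $SL_2(\mathbb R)$ in every coordinate plane. Together with $\mathcal A$, these groups generate $GL_n^+$. □

Call $M=n^2N$ consecutive iterations a *round*. For given $C$, write $\hat g=g\,(\operatorname{diag}g^TCg)^{-1/2}$.

**Lemma 2.2.** *Start a round from any $C\in\bar{\mathcal C}$. The product of its matrices (2.2a) equals $\hat g$, for a random $n\times n$ matrix $g$ having a Lebesgue density.*

*Proof.* Multiply the product on the right by one more independent matrix $L_{M+1}$. This gives
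$$g=a_0\Omega_1a_1\cdots\Omega_Ma_M,\qquad a_0=L_1,\quad a_i=\Lambda_i^{-1}L_{i+1},$$
and $\hat g$ is the original product. Each $a_i$ has a density given its predecessors, so the $a_i$ have a joint density. It suffices to show that the polynomial map $(a_0,\dots,a_M)\mapsto g$ is a submersion almost everywhere.

The image of this map is $\mathcal A_0\mathcal A_1\cdots\mathcal A_MQ_M$. Let $S_j$ be the complex Zariski closure of $\mathcal A_0\cdots\mathcal A_j$. These sets are irreducible and increasing.

If $\dim S_{j+N}=\dim S_j$, then $S_{j+N}=S_j$, so $S_j$ is stable under right multiplication by $\mathcal A_j,\dots,\mathcal A_{j+N}$. By Lemma 2.1, conjugated by $Q_j$, it contains $GL_n^+$ and has dimension $n^2$. The dimension therefore increases in every $N$ steps until it reaches $n^2$. So the map is dominant, and its differential has full rank outside a proper algebraic set. □

**Remarks.**

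1. Write $C=W^TW$ with $W$ of full row rank. Then $Wg$ has a density. In particular, a round started in $\mathcal C$ ends with a law absolutely continuous with respect to $\mu$.

2. Let $(h_t)$ be a one-parameter group of matrices and $S\subset GL_n$ a Borel set. If $\{t:h_tg\in S\}$ is null for every $g$, then $S$ is null. This follows from Fubini's theorem and the invariance of Haar measure.

## Chapter 3. Limiting Behaviour of the Cosines

### 3.1 Convergence in Distribution

**Theorem 3.1.** *For every cyclic pattern, sign sequence and set of initial directions:*

*(i) If $m>n-1$, then $\mathbb P(C_k\in S)\to\mu(S)/\mu(\mathcal C)$ for every Borel set $S\subset\mathcal C$.*

*(ii) If $m\le n-1$, then $\det C_k\to0$ in probability.*

For integer $m$, the limit in (i) is the law of the matrix of cosines between $n$ independent standard normal vectors in $\mathbb R^m$.

*Proof.* For $k>M$, the matrix $C_k$ has a density $h_k$ with respect to $\mu$. The evolution contracts $L^1(\mu)$, so by approximation we may assume $h_{M+1}\in L^2(\mu)$. Since $h_{k+1}=\Pi V_k^{-1}h_k$, the norms decrease and
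$$\|h_{k+1}-V_k^{-1}h_k\|^2=\|h_k\|^2-\|h_{k+1}\|^2\to0.\tag{3.1a}$$

Let $h$ be a weak limit of a subsequence. Pass to a further subsequence along which the next $N$ rotations are always the same. By (3.1a), each function $B\mapsto h(Q_iBQ_i^T)$, $0\le i\le N$, lies in the range of $\Pi$, which is weakly closed.

Thus $h(g^TBg)=h(B)$ almost everywhere, for every $g\in\mathcal A_i$. By Lemma 2.1 the same holds for every $g\in GL_n^+$. This group acts transitively on positive definite matrices, so $h$ is constant.

If $\mu$ is finite, the constant is $1/\mu(\mathcal C)$. Otherwise it is zero. Hence the whole sequence converges weakly to this constant. Testing against the indicator of $S$ gives (i). Testing against that of $\{\det C\ge\delta\}$, which has finite measure, gives (ii). □

The theorem includes Nazareth's cycling example [2, §7.1]. Since the limit law concentrates at $I$ as $m\to\infty$, arbitrarily small chi-square errors remove that cycling.

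### 3.2 The Critical Case

At the threshold the directions are usually close to dependence, but with periodic signs they always recover.

**Theorem 3.2.** *If $m=n-1$ and the signs are periodic, then $\limsup_k\det C_k>0$ almost surely.*

*Proof.* 1. We have $\det C\le r_{nn}^2/B_{nn}$. In (2.2e) only the factor belonging to $r_{nn}$ has infinite mass, and it behaves like $dr/r$ at zero. Hence, for $t\ge0$,
$$\mu(\det C\ge e^{-t})\,\mathbb P(\chi_m^2\ge1)\le\omega(r_{nn}^2\ge e^{-t})=O(1+t).\tag{3.2a}$$

Let $\varphi(t)=\min\{1,\max(0,2+t/\tau)\}$, and put $\Phi(B)=\varphi(\log\det B)$. Then $V_k\Phi=\Phi$. Also $\log\det B=\log\det C+W$, where $W=2\log\det L$ has all moments. By (3.2a), $\Phi\in L^2(\omega)$, and as $\tau\to\infty$,
$$\eta^2:=\|(I-\Pi)\Phi\|^2\le\|\Phi-\varphi(\log\det C)\|^2=O\big(\tau^{-2}\,\mathbb E[W^2(1+\tau+|W|)]\big)\to0.$$
Fix $K=\{\det C\ge\delta\}$, and take $\tau$ so large that $\Pi\Phi\ge\frac12$ on $K$.

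2. Let $f_k(C)$ be the probability, given $C_k=C$, of being in $K$ at some time in $[k,J]$. Thus $f_{J+1}=0$ and $f_k=\max(1_K,T_kf_{k+1})$. Put
$$\rho_k=f_k-T_kf_{k+1},\qquad w_k=(I-\Pi)V_kf_{k+1},\qquad R=\sum_{k\le J}\int\rho_k\,d\mu.$$
The function $\rho_k$ vanishes off $K$. On $K$ it is the probability of not returning by time $J$. We have
$$\|f_k\|^2-\|f_{k+1}\|^2+\|w_k\|^2=\|f_k\|^2-\|T_kf_{k+1}\|^2\le2\int\rho_k\,d\mu,$$
so $\|f_1\|^2+\sum\|w_k\|^2\le2R$. Also
$$\langle\rho_k,\Phi\rangle=\langle f_k-f_{k+1},\Phi\rangle+\langle w_k,(I-\Pi)\Phi\rangle.$$
Summing and applying the Cauchy–Schwarz inequality gives $R/2\le\sqrt{2R}\,(\|\Phi\|+\eta\sqrt J)$. Therefore $\limsup_J R/J\le8\eta^2$. Since $R$ does not depend on $\tau$, it follows that $R/J\to0$.

3. Let $e_k(C)$ be the probability, given $C_k=C$, of never being in $K$ after time $k$. It is periodic in $k$, and $e_k\le\rho_k$ on $K$. Thus $\int_Ke_k\,d\mu=0$ for every $k$.

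For $k>M$ the law of $C_k$ is absolutely continuous, so almost surely $k$ is not the time of a last visit to $K$. Apply this with $\delta=1,\frac12,\frac13,\dots$. One of these sets contains $C_{M+1}$, and it is visited infinitely often. □

## Chapter 4. Collapse of the Search Directions

### 4.1 Statement and Outline

**Theorem 4.1.** *Let $m<n-1$. For every cyclic pattern, sign sequence and set of initial directions, there are almost surely a unit vector $v$ and a number $c>0$, both random, such that*
$$\|X_k^Tv\|\le e^{-ck}\quad\text{for all large }k.$$

Thus every search direction becomes conjugate, exponentially fast, to the single vector $A^{-1/2}v$.

Write $s_1\ge\dots\ge s_n$ for singular values. To obtain a fixed $v$, it is not enough to show that $s_n(X_k)$ is small, because its singular vector might keep moving. We shall show that the ratio $s_{n-1}/s_n$ grows exponentially.

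We first express the growth rate of this ratio as an average over an invariant measure on singular matrices. We then show that every such average is positive. Matrices of rank $n-1$ and matrices of lower rank need different arguments, and the threshold enters through the former.

**Notation.** In this chapter, one step of the process is a whole round, and $G$ denotes the product of its matrices. A *state* is
$$z=(\epsilon,C,\ell,E).$$
Here $\epsilon$ is the sequence of signs still to be used, $C\in\bar{\mathcal C}$, and $\ell\subset E$ are a line and a plane through the origin of $\mathbb R^n$. The states form a compact metrizable space $Z$. A round takes $z$ to
$$z'=(\epsilon',\,G^TCG,\,G^{-1}\ell,\,G^{-1}E),$$
where $\epsilon'$ is $\epsilon$ shifted by $M$ places. The law of $G$ depends only on $(\epsilon,C)$.

Let $u,u_\perp$ be an orthonormal basis of $E$ with $u\in\ell$, and put
$$\phi=\log\frac{\|G^{-1}u\|^2}{\|G^{-1}u\wedge G^{-1}u_\perp\|},\qquad\bar\phi(z)=\mathbb E_z\phi.$$
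By (2.2c), $\phi$ has uniformly bounded second moment. By dominated convergence, $\bar\phi$ is continuous, and the transition operator preserves continuous functions. Finally, let
$$Z_1=\{z:\ker C=\ell\},\qquad Z_2=\{z:E\subset\ker C\}.$$
These sets are disjoint, and the process never leaves either of them.

### 4.2 Proof of Collapse

Put $\tilde X_j=X_{jM+1}$.

**Lemma 4.1.** *Let $m<n-1$. Almost surely there is an invariant probability measure $\nu$, carried by $Z_1\cup Z_2$, such that*
$$\liminf_{J\to\infty}\frac1J\log\frac{s_{n-1}(\tilde X_J)}{s_n(\tilde X_J)}=\int\bar\phi\,d\nu.$$

*Proof.* 1. Let $(x,y)$ be a uniformly distributed orthonormal pair, independent of the algorithm. Let $z_j$ be the state after $j$ rounds, with
$$\ell=\tilde X_j^{-1}\operatorname{span}(x),\qquad E=\tilde X_j^{-1}\operatorname{span}(x,y).$$
Write $\mathbb E_{xy}$ for the average over $(x,y)$ alone, and put $\nu_J=J^{-1}\sum_{j<J}\mathbb E_{xy}\delta_{z_j}$.

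For continuous $f$, the quantities $\mathbb E_{xy}[f(z_{j+1})-\mathbb E_{z_j}f(z')]$ are bounded martingale differences. Apply the strong law to a countable dense family of such $f$. It follows that, almost surely, every weak limit point of $(\nu_J)$ is invariant.

2. Let $v_{n-1},v_n$ be the last two left singular vectors of a nonsingular matrix $X$. Then
$$|v_n^Tx|\le s_n\|X^{-1}x\|\le1,$$
$$|\langle v_{n-1}\wedge v_n,x\wedge y\rangle|\le s_{n-1}s_n\|X^{-1}x\wedge X^{-1}y\|\le1.$$
The logarithms of the left sides have finite means that do not depend on $X$. The values $\phi_j$ of $\phi$ in successive rounds telescope, so
$$\mathbb E_{xy}\sum_{j<J}\phi_j=\log\frac{s_{n-1}(\tilde X_J)}{s_n(\tilde X_J)}+O(1).$$
By the strong law for martingales with bounded variances, the left side is $J\int\bar\phi\,d\nu_J+o(J)$. Choose a subsequence that attains the lower limit and along which $\nu_J$ converges to some $\nu$. This gives the stated formula.

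3. It remains to locate $\nu$. By invariance, Theorem 3.1(ii) and dominated convergence, $\nu(\det C\ge\delta)=0$ for every $\delta>0$. So $C$ is singular $\nu$-almost surely.

Take $d=1$ or $2$, and let $F$ denote $\ell$ or $E$ respectively. Project $\operatorname{span}(x)$, respectively $\operatorname{span}(x,y)$, onto the span of the last $d$ left singular vectors of $\tilde X_j$. Let $\rho$ be the least singular value of this projection. Under $\mathbb E_{xy}$, its law does not depend on $\tilde X_j$ and has no atom at zero.

If $s_{n-d+1}(\tilde X_j)<\delta$, every unit vector $f\in F$ satisfies $\|\tilde X_jf\|\le\delta/\rho$. Hence the open set
$$\Big\{z:\ s_{n-d+1}(C)<\delta^2,\ \max_{f\in F,\ \|f\|=1}f^TCf>\eta^2\Big\}$$
has measure at most $\mathbb P(\rho<\delta/\eta)$ under each $\nu_J$, and therefore under $\nu$. Let $\delta\to0$ and then $\eta\to0$. We find that $\dim\ker C\ge d$ implies $F\subset\ker C$, $\nu$-almost surely. Thus $\nu$ is carried by $Z_1\cup Z_2$. □

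The next lemma is a form of Furstenberg's entropy inequality. It is strict because the errors can stretch a null vector of $C$ without changing the next state.

**Lemma 4.2.** *Let $\nu$ be an invariant probability measure carried by $Z_1\cup Z_2$. Suppose there are $\theta>0$ and a measurable function $H$, positive and finite $\nu$-almost everywhere, such that*
$$\mathbb E_\nu\big[e^{-\theta\phi}H(z')/H(z)\big]\le1.\tag{4.2a}$$
*Then $\int\bar\phi\,d\nu>0$.*

*Proof.* Put $\Delta=\log H(z')-\log H(z)$ and $S=\Delta-\theta\phi$. By (4.2a), the positive part $S^+$ is integrable, and hence so is $\Delta^+$.

Truncate $\log H$ to $[-t,t]$. The resulting difference has mean zero, by invariance. Its positive and negative parts increase to those of $\Delta$ as $t\to\infty$. Thus $\mathbb E_\nu\Delta=0$, and
$$\theta\,\mathbb E_\nu\phi=-\mathbb E_\nu S\ge\mathbb E_\nu(e^S-1-S)\ge0.$$
Equality would force $S=0$ almost surely, making $\phi$ a function of $(z,z')$.

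To exclude this, fix $z$ and write $G=\hat g$ as in Lemma 2.2. Let $h_t=I+(e^t-1)uu^T$. Since $Cu=0$, we have $Ch_t=C$, so replacing $g$ by $h_tg$ replaces $G$ by $h_tG$. This leaves $z'$ unchanged and replaces $\phi$ by $\phi-t$. The equation $S=0$ therefore holds for at most one $t$. By Remark 2 of 2.3, it has probability zero. □

We now find $\theta$ and $H$ in the two cases. The first argument compares the actual errors with errors having $n-1$ degrees of freedom.

**Lemma 4.3.** *If $m<n-1$ and $\nu$ is an invariant probability measure on $Z_1$, then (4.2a) holds with $\theta=n-1-m$ and a suitable $H$.*

*Proof.* 1. Let $\mu_0$ be the law of $\operatorname{cor}(W^TW)$, where $W$ is an $(n-1)\times n$ standard Gaussian matrix. We claim that, for measurable $f\ge0$,
$$\int\mathbb E_C\big[(\det G)^\theta f(C')\big]\,\mu_0(dC)=\int f\,d\mu_0.\tag{4.2b}$$
It suffices to prove this for a single iteration and then iterate.

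Let $\mathbb E_0$ refer to $C\sim\mu_0$ and an independent $L$ with $\chi^2_{n-1}$ squared entries. Then $LCL$ has the law of $W^TW$, which is invariant under rotation. Since $\Omega^TLCL\Omega=\Lambda C'\Lambda$, the pair $(C',\Lambda)$ has the same law as $(C,L)$.

The actual law of $L$ has density $c_0(\det L)^{-\theta}$ with respect to this reference law, where $c_0$ is a normalizing constant. Also $\det G=\det L/\det\Lambda$. The left side of (4.2b) is therefore
$$c_0\,\mathbb E_0\big[(\det\Lambda)^{-\theta}f(C')\big]=\int f\,d\mu_0.$$

2. By Remark 1 of 2.3, a round started at any matrix of rank $n-1$ ends with a law absolutely continuous with respect to $\mu_0$. By invariance, the law of $(\epsilon,C)$ under $\nu$ has a density $h$ with respect to $\operatorname{law}(\epsilon)\otimes\mu_0$. Since $\epsilon'$ and $\epsilon$ have the same law, (4.2b) gives
$$\mathbb E_\nu\big[(\det G)^\theta\,h(\epsilon',C')/h(\epsilon,C)\big]\le1.\tag{4.2c}$$

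3. On $Z_1$ the adjugate of $C$ is $\pi(C)uu^T$, where $\pi(C)$ is the product of the nonzero eigenvalues. Put $\alpha=\|G^{-1}u\|$, and let $\beta$ be the distance of $G^{-1}u_\perp$ from $G^{-1}\ell$. Then $\phi=\log(\alpha/\beta)$.

From $\operatorname{adj}C'=(\det G)^2G^{-1}(\operatorname{adj}C)G^{-T}$ and $\ker C'=G^{-1}\ell$, we obtain
$$\pi(C')=(\det G)^2\alpha^2\pi(C),\qquad u_\perp^TCu_\perp=\beta^2\,u_\perp'^{\,T}C'u_\perp'.$$
The positive function $\zeta(z)=(\pi(C)\,u_\perp^TCu_\perp)^{1/2}$ thus satisfies $\zeta(z')/\zeta(z)=e^\phi\det G$. With $H=h\zeta^\theta$, inequality (4.2c) becomes (4.2a). □

At lower rank no condition on $m$ is needed. The plane $E$ lies in the kernel, so the normalization cannot react to motion inside it.

**Lemma 4.4.** *If $\nu$ is an invariant probability measure on $Z_2$, then (4.2a) holds with $\theta=1$ and a suitable $H$.*

*Proof.* Write $z=(b,\ell)$ with $b=(\epsilon,C,E)$. We first show that the conditional law of $\ell$ given $b$ has a density with respect to angle in $E$.

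Let $S$ be a Borel set of states whose section at every $b$ is null. Fix $z\in Z_2$, and let $h_t$ rotate $E$ through angle $t$ while fixing $E^\perp$. Again $Ch_t=C$. Replacing $g$ by $h_tg$ leaves $b'$ unchanged and moves $\ell'$ with nonzero speed. By Remark 2 of 2.3, $\mathbb P_z(z'\in S)=0$. Invariance gives $\nu(S)=0$, as required.

Let $H(b,\ell)$ be the conditional density. The derivative of the map $\ell\mapsto G^{-1}\ell$ with respect to angle has absolute value $e^{-\phi}$. Since the law of $G$ does not depend on $\ell$,
$$\mathbb E_\nu\big[e^{-\phi}H(z')/H(z)\big]\le\mathbb E_\nu\int e^{-\phi}H(b',G^{-1}\ell)\,d\ell=\mathbb E_\nu\int H(b',\ell')\,d\ell'=1.\qquad□$$

**Proof of Theorem 4.1.** Take $\nu$ from Lemma 4.1. Its restrictions to $Z_1$ and $Z_2$ are invariant, and at least one is nonzero. Lemmas 4.2–4.4, applied to the normalized restrictions, give $\int\bar\phi\,d\nu>0$. So almost surely, for some $c_1>0$ and all large $j$,
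$$s_n(\tilde X_j)\le e^{-c_1j}s_{n-1}(\tilde X_j)\le\sqrt n\,e^{-c_1j}.$$

Write $\tilde X_{j+1}=\tilde X_jG_j$. By (2.2c) and the Borel–Cantelli lemma, $\|G_j^{\pm1}\|\le e^{o(j)}$ almost surely. The same bound holds for partial products within a round.

Let $v_j$ be a last left singular vector of $\tilde X_j$, with signs chosen so that $v_j^Tv_{j+1}\ge0$. Then
$$\frac{s_{n-1}(\tilde X_j)}{\|G_j^{-1}\|}\sin\angle(v_j,v_{j+1})\le\|\tilde X_{j+1}^Tv_j\|\le\|G_j\|\,s_n(\tilde X_j).$$
The angles decay exponentially, so $v_j$ converges exponentially fast to a unit vector $v$. Consequently
$$\|\tilde X_j^Tv\|\le s_n(\tilde X_j)+\sqrt n\,\|v-v_j\|$$
decays exponentially. The bound on partial products extends this to all iterations. □

## Chapter 5. Consequences for Minimization

### 5.1 Convergence and Failure of the Iterates

Suppose now that both searches in step ii) are exact. Let $x_k$ be the estimate of the minimizer at the start of iteration $k$.

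**Theorem 5.1.** *For every cyclic pattern:*

*(i) Suppose that $m>n-1$, or that $m=n-1$ and the signs are periodic. Then almost surely $x_k\to x^*$, from every starting point.*

*(ii) Suppose that $m<n-1$ and no two initial directions are conjugate. Then, for any sign sequence and almost every $x_1$, almost surely $\lim\psi(x_k)>\psi(x^*)$.*

*Proof.* Put $y=A^{1/2}(x-x^*)$. A search along a column $e$ of $X_k$ replaces $y$ by $(I-ee^T)y$.

(i) Consider the $2N$ searches in iterations $k,\dots,k+N-1$. The squares of their step lengths sum to $\Delta=\|y_k\|^2-\|y_{k+N}\|^2$. Each column $e$ of $X_k$ is searched, unchanged, when its index first occurs. Hence $|e^Ty_k|$ is at most the sum of the step lengths, which is at most $\sqrt{2N\Delta}$. It follows that
$$\|y_{k+N}\|^2\le\Big(1-\frac{s_n(X_k)^2}{2nN}\Big)\|y_k\|^2.\tag{5.1a}$$
Thus $y_k\to0$ whenever $\limsup\det C_k>0$.

For $m=n-1$, this condition is Theorem 3.2. For $m>n-1$, Theorem 3.1 and Fatou's lemma give
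$$\mathbb P(\limsup\det C_k\ge\delta)\ge\mu(\det C\ge\delta)/\mu(\mathcal C),$$
and the right side tends to 1 as $\delta\to0$.

(ii) Let $e_1,e_2,\dots$ be the successive unit search directions in the $y$ variables. Almost surely, no two consecutive ones are orthogonal. Indeed, by (2.2b), the inner products created in an iteration are nonzero multiples of
$$\sinh\xi\qquad\text{or}\qquad e^{\xi/2}C_{pr}\pm e^{-\xi/2}C_{qr}\quad(r\ne p).$$
The case $r=q$ covers the inner products of the old $d_q$ with the two new directions. If all entries of $C$ are nonzero, each expression vanishes for at most one $\xi$. The assertion follows by induction.

Consequently the product $P_t=(I-e_te_t^T)\cdots(I-e_1e_1^T)$ has range exactly $e_t^\perp$. This too follows by induction, since $I-e_te_t^T$ is injective on $e_{t-1}^\perp$.

By Theorem 4.1, $\sum_t|v^Te_t|<\infty$. The linear functional $\lambda(y)=\lim_tv^TP_ty$ therefore exists. Choose $t$ with $\sum_{i\ge t}|v^Te_i|<\frac14$, and choose $y$ with
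$$P_ty=v-(v^Te_t)e_t.$$
Then $\|P_ty\|\le1$ and $v^TP_ty\ge\frac{15}{16}$. Later searches change this inner product by less than $\frac14$ in total. Hence $\lambda\ne0$.

For every $y_1$ outside the hyperplane $\ker\lambda$, we have $\lim\|y_k\|\ge|\lambda(y_1)|>0$. The directions do not depend on $x_1$, so Fubini's theorem completes the proof. □

## Chapter 6. Other Error Laws

### 6.1 The Threshold in the Mean

The scale of the threshold is not peculiar to chi-square errors. Let the factors $Y$ have any positive law for which
$$\sigma=\mathbb E Y\;\mathbb E Y^{-1}-1$$
satisfies $0<\sigma<\infty$. For small errors, $\sigma$ is approximately the relative variance.

We measure conditioning by $\operatorname{tr}C^{-1}$, which is at least $n$ and equals $n$ only at mutual conjugacy. Up to a constant, this is the potential used for uniformly random pairs in [5].

**Theorem 6.1.** *Let the signs be independent fair coin tosses, independent of the errors. For every cyclic pattern and set of initial directions,*
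$$\lim_{k\to\infty}\mathbb E\operatorname{tr}C_k^{-1}=\begin{cases}\dfrac{n}{1-(n-1)\sigma/2},&\sigma<\dfrac2{n-1},\\[2ex]\infty,&\sigma\ge\dfrac2{n-1}.\end{cases}$$
*In the first case, with exact line searches, $x_k\to x^*$ almost surely.*

*Proof.* 1. For $i\ne j$, put $u_{ij}=-\mathbb E[C_{ij}(C^{-1})_{ij}]$. Since $CC^{-1}=I$,
$$w_i:=\mathbb E(C^{-1})_{ii}=1+\sum_{j\ne i}u_{ij}\ge1.$$
The products $B_{ij}(B^{-1})_{ij}$ are unchanged by diagonal scaling. We may therefore compute their new values from $\Omega^TB\Omega$, where $B=LCL$.

For $r\notin\{p,q\}$, the new product at $(p,r)$ is
$$\tfrac12(B_{pr}\mp B_{qr})\big((B^{-1})_{pr}\mp(B^{-1})_{qr}\big),$$
and at $(q,r)$ the signs are reversed. The cross terms vanish on averaging over the sign. At $(p,q)$ the new product is
$$\tfrac14(B_{pp}-B_{qq})\big((B^{-1})_{pp}-(B^{-1})_{qq}\big)=\tfrac14\big[(1-e^{-2\xi})(C^{-1})_{pp}+(1-e^{2\xi})(C^{-1})_{qq}\big].$$
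Since $\mathbb Ee^{\pm2\xi}=1+\sigma$, all these means remain finite, and
$$u'_{pr}=u'_{qr}=\tfrac12(u_{pr}+u_{qr}),\qquad u'_{pq}=\tfrac\sigma4(w_p+w_q).\tag{6.1a}$$
The other entries do not change.

2. Let $b_k\ge\sigma/2$ be the value assigned to the current pair at iteration $k$. Trace an entry backwards through (6.1a). At each averaging, follow either term with probability $\frac12$, and stop on meeting the current pair.

During any $N$ iterations, the traced pair stays unchanged until it becomes current with probability at least $4^{-(n-2)}$. So each entry at time $k$ is a convex combination of entries at any fixed earlier time and of subsequent values $b_l$. The total weight on those earlier entries tends to zero as $k\to\infty$.

Write $\underline u=\liminf_k\min u_{ij}$, $\bar u=\limsup_k\max u_{ij}$ and $\vartheta=(n-1)\sigma/2$. We obtain $\underline u\ge\liminf b_k\ge\sigma/2$ and $\bar u\le\limsup b_k$. Hence
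$$\underline u\ge\sigma/2+\vartheta\,\underline u,\qquad\bar u\le\sigma/2+\vartheta\,\bar u.$$

3. If $\vartheta\ge1$, the first inequality forces $\underline u=\infty$. If $\vartheta<1$, put $u^*=\sigma/(2-2\vartheta)$. By (6.1a), $\max(u^*,\max u_{ij})$ never increases, so $\bar u$ is finite. Then $\bar u\le u^*\le\underline u$, and $w_i\to1/(1-\vartheta)$.

In this case Fatou's lemma gives $\liminf\operatorname{tr}C_k^{-1}<\infty$ almost surely. Inequality (5.1a), which holds for any errors, then gives $x_k\to x^*$. □

### 6.2 Discussion

For chi-square errors with $m>2$, we have $\sigma=2/(m-2)$. Theorem 6.1 then places the threshold for a bounded mean at $m=n+1$, only two observations above the threshold for collapse.

We have proved almost sure collapse only for chi-square errors. For other laws, divergence of the mean does not establish it. Theorem 3.2 also leaves open the critical case with nonperiodic signs. Finally, Theorem 4.1 shows that at least one dimension is lost, but determines neither the number lost nor the value of the exponential rate.
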